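# On Approximate Decomposability of Multilinear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a hypergraph be the union of section hypergraphs, any two of which intersect in the same hypergraph $\bar G$. If $\bar G$ is complete, the convex hull of the associated Multilinear set is obtained by convexifying each piece separately. We ask how much is lost when $\bar G$ is not complete. We measure the error of the resulting bound relative to the range of the objective, in the worst case over all objectives and all families of pieces. For graphs, we prove that this error lies between $\sqrt{\vartheta(\bar G)}/12$ and $0.9\sqrt{\vartheta(\bar G)}$, where $\vartheta$ is the Lovász number, unless $\bar G$ is a single node or a single edge. For pieces of unbounded rank we give an exact formula. When $\bar G$ is downward closed, it equals the Lovász number of a Cayley graph, minus one. For pieces of fixed rank $r\ge3$, the error is bounded only if $\bar G$ has exponentially many edges. We prove a nearly matching upper bound when $\bar G$ consists of all sets of at most $t\ge 2r$ nodes. Finally, we bound the error of convexifying several pieces at a time.

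*Key words: Multilinear polytope; Boolean quadric polytope; Decomposition; Lovász number; Grothendieck's inequality*

## 1 Introduction

Solvers for polynomial optimization can convexify only small parts of a problem at a time. It is therefore useful to know how the quality of a relaxation depends on the way these parts overlap. For a hypergraph $G=(V,E)$ whose edges have at least two nodes, the *Multilinear set* is
$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v,\ e\in E\Big\}.$$
Its convex hull $\mathrm{MP}_G$ is the *Multilinear polytope*. If $G$ is a graph, this is the Boolean quadric polytope of Padberg [14].

Fix a hypergraph $\bar G=(\bar V,\bar E)$ with $k\ge1$ nodes. A *gluing along $\bar G$* is a hypergraph $G=\bigcup_{j\in J}G_j$ whose finitely many *pieces* $G_j$ contain $\bar G$ as a section (that is, induced) hypergraph and satisfy $G_j\cap G_{j'}=\bar G$ for $j\ne j'$. The *rank* of the gluing is the largest cardinality of an edge outside $\bar E$. Convexifying the pieces separately gives the relaxation
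$$R=\{z:\ z|_{G_j}\in \mathrm{MP}_{G_j}\text{ for all }j\in J\}.$$

Del Pia and Khajavirad [5] proved that $R=\mathrm{MP}_G$ for every gluing along $\bar G$ if and only if $\bar G$ is *complete*, meaning that all subsets of $\bar V$ with at least two nodes are edges. In particular, they gave a negative answer to Padberg's question of whether the Boolean quadric polytope decomposes along cliques with three or more nodes. They measure the distance from completeness by the *incompleteness number* $\kappa(\bar G)=2^k-k-|\bar E|-1$. Later sufficient conditions for exact decomposition are listed in [6].

Completeness is a strong requirement: among graphs, it holds only for a single node and a single edge. In this paper we ask *which property of $\bar G$ determines how much is lost if one decomposes along it anyway*. For a nonconstant affine objective $f$, let $f_{\max}$ and $f_{\min}$ be its extreme values on $\mathcal S_G$, and let $f_R$ be its maximum on $R$. We define
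$$\varepsilon_r(\bar G)=\sup\ \frac{f_R-f_{\max}}{f_{\max}-f_{\min}},\qquad r\in\{2,3,\dots,\infty\},$$
where the supremum is over all gluings along $\bar G$ of rank at most $r$, with any number of pieces, and over all $f$. Equivalently, $\varepsilon_r(\bar G)$ is the least $\varepsilon$ for which $R\subseteq \mathrm{MP}_G+\varepsilon(\mathrm{MP}_G-\mathrm{MP}_G)$ always holds.

We briefly review the closest quantitative work. Answering a question from [12], Boland et al. [3] showed that the worst-case gap of the McCormick relaxation is of order $\sqrt{|V|}$. They compare envelopes pointwise, which is a more demanding measure than ours. Cifuentes, Dey and Xu [4] study Lagrangian duals in which blocks must agree on selected monomials of the shared variables, and $R$ is the primal form of such a dual. Their multiplicative bounds are for packing and covering problems. Angulo and Dey [2] compare families of linking constraints by the number needed to close the gap. Alon et al. [1] bound the gap of the semidefinite relaxation by the logarithm of the Lovász number of the complement of the entire support graph. We are not aware of an earlier result that determines the error of decomposition for each intersection graph.

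In Section 2, we prove that every graph $\bar G$ other than a single node or a single edge satisfies
$$\tfrac1{12}\sqrt{\vartheta(\bar G)}\ \le\ \varepsilon_2(\bar G)\ \le\ 0.9\sqrt{\vartheta(\bar G)}, \tag{1}$$
where $\vartheta$ is the Lovász number [11]. Thus one semidefinite program on the intersection gives the worst-case error up to an absolute constant.

In Section 3, we consider higher ranks. We compute $\varepsilon_\infty(\bar G)$ exactly, and for downward closed $\bar G$ we express it by another Lovász number. For fixed $r\ge3$, we show that a bounded error requires $2^{\Omega(k)}$ edges in $\bar G$. When $\bar G$ consists of all sets of at most $t$ nodes, $2r\le t\le k$, we show that $1+\varepsilon_r(\bar G)$ is of order $(k/t)^{(r-2)/2}$, up to a power of $\ln(ek/t)$.

In Section 4, we convexify all unions of $h$ pieces, which is exact for $h=2^{\kappa(\bar G)}$ by Theorem 4 of [5]. We bound the error by $(\kappa(\bar G)+1)/h-1$ for $h\le\kappa(\bar G)+1$, and by $2.3\sqrt{k/h}$ for graphs.

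## 2 Approximate decomposability of the Boolean quadric polytope

We begin with a description of $f_R$ that holds in every rank. We replace each node variable $z_v$ by the sign $1-2z_v$. The signs on $\bar V$ form a vector $x\in Q:=\{-1,1\}^{\bar V}$, and those on $W_j:=V(G_j)\setminus\bar V$ form a vector $w^j$. We write $\chi_I(x)=\prod_{i\in I}x_i$, and $\circ$ denotes the entrywise product.

For a hypergraph $H$, let $L(H)$ be the space of functions spanned by $1$, the node variables $z_v$, and the monomials $\prod_{v\in e}z_v$, $e\in E(H)$. Objectives are the elements of $L(G)$. We set $L=L(\bar G)$, so that $\dim L=2^k-\kappa(\bar G)$.

We call $\bar G$ *downward closed* if every subset of an edge with at least two nodes is an edge. Every graph has this property. For such $\bar G$, the space $L$ is spanned by $1$ and the functions $\chi_I$ with $I$ a singleton or an edge. Probability distributions on $Q$ are *consistent* if they assign the same expectation to every function in $L$.

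**Lemma 1.** *(i) Let $f=g(x)+\sum_jf_j(x,w^j)$ with $g\in L$ and $f_j\in L(G_j)$, and let $F_j(x)=\max_{w^j}f_j(x,w^j)$. Then*
$$f_{\max}=\max_{x\in Q}\Big(g+\sum_jF_j\Big)(x),\qquad f_R=\max\Big(\mathbb E\,g+\sum_j\mathbb E_{\mu_j}F_j\Big),$$
*where the last maximum is over consistent families $(\mu_j)_{j\in J}$, and $\mathbb E\,g$ is their common expectation of $g$.*

*(ii) Every objective has such a form with $f_j(\cdot,\mathbf 1)=0$. Conversely, if $g\in L$ and each $f_j$ is a polynomial of degree at most $r$ with $f_j(\cdot,\mathbf 1)\in L$, then $f$ has the form in (i) for some gluing of rank at most $r$.*

*Proof.* A point $z$ lies in $R$ if and only if, for each $j$, the coordinates $z|_{G_j}$ are the expectations of the corresponding monomials under some distribution of $(x,w^j)$. The pieces share only the coordinates of $\bar G$. Hence a family of such distributions defines a point of $R$ exactly when its $x$-marginals are consistent. For fixed marginals, the objective is largest when each $w^j$ maximizes $f_j(x,\cdot)$. This proves the formula for $f_R$, and the one for $f_{\max}$ is immediate.

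For (ii), collect in $f_j$ the monomials in $z$ that meet $W_j$. Conversely, expand a given $f_j$ in the variables $z$. The monomials that avoid $W_j$ add up to $f_j(\cdot,\mathbf 1)\in L$. Take the supports of the other nonlinear monomials as the new edges of $G_j$. □

We use two formulas of Lovász for a graph $\bar G$ with $\vartheta=\vartheta(\bar G)$.

**(L1)** There is a symmetric matrix $T\succeq\mathbf 1\mathbf 1^\top$ with $T_{ii}=\vartheta$, and with $T_{il}=0$ for distinct nonadjacent $i,l$. Indeed, take $T=\vartheta I-A+\mathbf 1\mathbf 1^\top$, where $A$ is an optimal matrix in [11, Theorem 3].

**(L2)** There are unit vectors $v_0$ and $v_i$, $i\in\bar V$, with $v_i\perp v_l$ for adjacent $i,l$ and $\sum_{i\in\bar V}\langle v_0,v_i\rangle^2=\vartheta$ [11, Theorem 5].

### 2.1 An upper bound on the error

Grothendieck's inequality states that there is a constant $K<1.783$ [10] such that
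$$\sum_{u,i}a_{ui}\langle y_u,y'_i\rangle\le K\max_{w_u,x_i\in\{-1,1\}}\sum_{u,i}a_{ui}w_ux_i$$
for all real matrices $(a_{ui})$ and all vectors $y_u,y'_i$ of norm at most one. We need the following form of it.

**Lemma 2.** *Let $M\succeq0$ have diagonal entries at most one. Then, for any finitely many vectors $a_u\in\mathbb R^{\bar V}$,*
$$\sum_u\sqrt{a_u^\top Ma_u}\le K\max_{x\in Q}\sum_u|\langle a_u,x\rangle|.$$

*Proof.* Write $M$ as the Gram matrix of vectors $y'_i$, and let $y_u$ be a unit vector in the direction of $\sum_ia_{ui}y'_i$. □

Different pieces may assign different covariances to a nonadjacent pair of shared nodes. The main step of the next proof is that a single matrix with diagonal at most $\vartheta$ dominates all of their covariance matrices.

**Theorem 1.** *For every graph $\bar G$, we have $\varepsilon_2(\bar G)\le\frac K2\sqrt{\vartheta(\bar G)}$.*

*Proof.* An objective for a gluing of rank two has the form
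$$f=g(x)+\sum_jp_j(w^j)+B(x,w),\qquad B(x,w)=\sum_j\sum_{u\in W_j}w_u\langle a_u,x\rangle, \tag{2}$$
with $g\in L$. Since $4B(x,w)=f(x,w)+f(-x,-w)-f(-x,w)-f(x,-w)$, we have
$$\max_{x\in Q}\sum_u|\langle a_u,x\rangle|\le\tfrac12(f_{\max}-f_{\min}). \tag{3}$$

Represent a maximizer of $f$ over $R$ by distributions of $(x,w^j)$, $j\in J$. Let $C_j$ be the covariance matrix of $x$ under the $j$th distribution. Now draw $x$ and all the $w^j$ independently, taking $x$ from any one of these distributions and each $w^j$ from its own. The expectation of $f$ is then at most $f_{\max}$, and it differs from $f_R$ only in the terms of $B$. Hence
$$f_R-f_{\max}\le\sum_j\sum_{u\in W_j}\operatorname{Cov}_j\big(w_u,\langle a_u,x\rangle\big)\le\sum_j\sum_{u\in W_j}\sqrt{a_u^\top C_ja_u}. \tag{4}$$

By consistency, the matrices $C_j$ agree on the diagonal and on the edges of $\bar G$. The matrix $T$ in (L1) vanishes elsewhere, so $M:=T\circ C_j$ does not depend on $j$. Its diagonal entries are at most $\vartheta$. By the Schur product theorem,
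$$M-C_j=(T-\mathbf 1\mathbf 1^\top)\circ C_j\succeq0 .$$
We may therefore replace each $C_j$ in (4) by $M$. Lemma 2 applied to $M/\vartheta$, together with (3), completes the proof. □

### 2.2 A lower bound on the error

We now show that Theorem 1 is tight up to a constant factor for each graph along which decomposition can fail. We use hyperplane rounding [7]: if $\gamma$ is a standard Gaussian vector and $v,v'$ are unit vectors, then
$$\mathbb E\big[\operatorname{sgn}\langle v,\gamma\rangle\operatorname{sgn}\langle v',\gamma\rangle\big]=\tfrac2\pi\arcsin\langle v,v'\rangle. \tag{5}$$

**Theorem 2.** *For every graph $\bar G$, we have $\varepsilon_2(\bar G)\ge\frac1\pi\sqrt{\vartheta(\bar G)}-\frac12$. If $\bar G$ is not a single node or a single edge, then also $\varepsilon_2(\bar G)\ge\frac1{12}\sqrt{\vartheta(\bar G)}$.*

*Proof.* Take the vectors in (L2), with signs chosen so that $a_i:=\langle v_0,v_i\rangle\ge0$. Let $n$ be a power of two with $k\le n<2k$. Let $\sigma^1,\dots,\sigma^n\in Q$ be the rows of a matrix formed by $k$ columns of a Hadamard matrix of order $n$. Consider $n$ pieces, each with one new node, and the objective
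$$f=\sum_{j=1}^nw_j\langle\sigma^j,a\circ x\rangle. \tag{6}$$
Orthogonality of the columns gives $\sum_j\langle\sigma^j,a\circ x\rangle^2=n\|a\|^2$. By the Cauchy–Schwarz inequality,
$$f_{\max}=-f_{\min}\le n\|a\|=n\sqrt\vartheta .$$

Let $\xi_i=\operatorname{sgn}\langle v_i,\gamma\rangle$ and $\eta=\operatorname{sgn}\langle v_0,\gamma\rangle$, and let $\mu_j$ be the distribution of $\sigma^j\circ\xi$. Under every $\mu_j$, each $x_i$ has mean zero, and by (5) so does $x_ix_l$ for each edge $\{i,l\}$. Thus the $\mu_j$ are consistent. Moreover,
$$\mathbb E_{\mu_j}F_j=\mathbb E|\langle a,\xi\rangle|\ge\mathbb E\big[\eta\langle a,\xi\rangle\big]=\tfrac2\pi\sum_ia_i\arcsin a_i\ge\tfrac2\pi\vartheta .$$
Hence $f_R\ge\frac2\pi n\vartheta$, which proves the first bound. For the second bound there are two cases.

(i) *Two nodes, say $1$ and $2$, are nonadjacent.* Let $f=w_1(x_1+x_2)+w_2(x_1-x_2)$, so that $f_{\max}=-f_{\min}=2$. The uniform distributions on $\{x_1=x_2\}$ and on $\{x_1=-x_2\}$ are consistent and give $f_R\ge4$. Thus $\varepsilon_2(\bar G)\ge\frac12$. Averaging this with the first bound yields $\varepsilon_2(\bar G)\ge\sqrt\vartheta/(2\pi)$.

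(ii) *$\bar G$ is a clique with $k\ge3$.* Here $\vartheta=1$. With $s=x_1+x_2+x_3$, let
$$f=w_1(s+1)+w_2(s-1)-(x_1x_2+x_1x_3+x_2x_3).$$
Its support is the graph used in [5] for Padberg's question. Checking $|s|=1$ and $|s|=3$ gives $f_{\max}=3$ and $f_{\min}=-9$. The uniform distributions on $\{x_1x_2x_3=-1\}$ and on $\{x_1x_2x_3=1\}$ are consistent with the uniform distribution on $Q$. On the first set $|s+1|=2$, and on the second $|s-1|=2$. Hence $f_R\ge4$ and $\varepsilon_2(\bar G)\ge\frac1{12}$. □

Theorems 1 and 2 prove (1). For a clique with at least three nodes, the error lies between $1/12$ and $0.9$, whatever its size. In this special case a constant upper bound also follows from semidefinite completion [8] and Nesterov's theorem [13].

Recall that $\vartheta$ lies between the stability number and the clique cover number [11]. This tells us how to spend a budget of shared bilinear terms.

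**Corollary 1.** *Let $3\le k\le N\le\binom k2$. The minimum of $\varepsilon_2(\bar G)$ over graphs with $k$ nodes and at most $N$ edges is $\Theta(k/\sqrt N)$. This order is attained by a disjoint union of cliques.*

*Proof.* By Turán's theorem, the stability number is at least $k^2/(2N+k)\ge k^2/(3N)$. Conversely, partition the nodes into as few cliques of size at most $\lfloor 2N/k\rfloor+1$ as possible. This uses at most $N$ edges and at most $k^2/N$ cliques. Now apply (1). □

**Example 1.** Let $k\ge4$ be even. Two disjoint cliques of size $k/2$ have $\vartheta=2$, so their error is below $1.3$. A clique of size $k/2$ completely joined to a stable set of size $k/2$ has more edges, and hence a smaller incompleteness number. However, it has $\vartheta=k/2$ and error $\Theta(\sqrt k)$.

A uniformly random graph has $\vartheta=\Theta(\sqrt k)$ with high probability [9]. Its error is then $\Theta(k^{1/4})$, while its stability number is $O(\log k)$. Thus the stability number cannot replace $\vartheta$ in (1). ◇

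## 3 Approximate decomposability of Multilinear sets of higher degree

### 3.1 An exact formula for unbounded rank

Let $\Gamma(\bar G)$ be the graph on the subsets of $\bar V$ in which $A$ and $A'$ are adjacent if $A\triangle A'$ is a singleton or an edge of $\bar G$.

**Theorem 3.** *For every hypergraph $\bar G$,*
$$1+\varepsilon_\infty(\bar G)=\max\Big\{\sum_{p\in Q}\nu_p(p):\ (\nu_p)_{p\in Q}\text{ is a consistent family}\Big\}. \tag{7}$$
*If $\bar G$ is downward closed, then $\varepsilon_\infty(\bar G)=\vartheta(\Gamma(\bar G))-1$.*

*Proof.* Normalize an objective so that $f_{\min}=0$ and $f_{\max}=1$, and write it with $f_j(\cdot,\mathbf 1)=0$. Then
$$g\ge0,\qquad F_j\ge0,\qquad g+\sum_jF_j\le1. \tag{8}$$
Given a consistent family $(\mu_j)$, let $\nu_p$ be a member that gives $p$ the largest probability. By (8), $\mathbb E\,g+\sum_j\mathbb E_{\mu_j}F_j\le\sum_p\nu_p(p)$. This proves "$\le$" in (7).

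For the reverse inequality, take one piece for each $p\in Q$, with $f_p=\delta_p(x)(1-w_p)/2$, where $\delta_p$ is the indicator of $p$. The sum of these functions takes the values $0$ and $1$. By Lemma 1, its maximum over $R$ is the right-hand side of (7).

Now let $\bar G$ be downward closed. Call a distribution $\mu$ *balanced* if $\mathbb E_\mu\chi_I=0$ for all singletons and edges $I$. Given a consistent family $(\nu_p)$, choose $p$ uniformly, draw $x$ from $\nu_p$, and let $\mu$ be the distribution of $p\circ x$. For a singleton or an edge $I$, the number $\mathbb E_{\nu_p}\chi_I$ does not depend on $p$, while $\chi_I(p)$ has mean zero. Hence $\mu$ is balanced, and $2^k\mu(\mathbf 1)=\sum_p\nu_p(p)$. Conversely, the translates $\nu_p(x)=\mu(p\circ x)$ of a balanced $\mu$ are consistent. So (7) equals the maximum of $2^k\mu(\mathbf 1)$ over balanced $\mu$.

The remaining step is the standard passage between the Delsarte and Lovász bounds (cf. [15]). By [11, Theorem 4], $\vartheta(\Gamma(\bar G))$ is the largest sum of entries of a matrix $X\succeq0$ of trace one that vanishes on adjacent pairs. A balanced $\mu$ gives such a matrix, and such a matrix gives a balanced $\mu$, through the respective formulas
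$$X_{AA'}=2^{-k}\,\mathbb E_\mu[\chi_A\chi_{A'}],\qquad \mu(x)=2^{-k}\sum_{A,A'}X_{AA'}\chi_A(x)\chi_{A'}(x).$$
In both directions, the sum of the entries of $X$ is $2^k\mu(\mathbf 1)$. □

**Corollary 2.** *If $\bar G$ is complete, then $\varepsilon_\infty(\bar G)=0$. Otherwise $\varepsilon_\infty(\bar G)\ge1$.*

*Proof.* If $\bar G$ is complete, consistent distributions coincide. Otherwise some nonzero signed measure annihilates $L$. Its positive and negative parts, normalized, are consistent distributions with disjoint supports. Using each of them as $\nu_p$ on its own support makes the sum in (7) equal to two. □

The first statement is Theorem 2 of [5]. The second shows that, in unbounded rank, a single missing edge can cost the entire range of the objective.

### 3.2 Bounds for fixed rank

By Theorem 1, $\binom k2$ shared edges suffice for a bounded error in rank two. In rank three, no subexponential number does. Below, $c_r$ and $C_r$ denote positive constants that depend only on $r$ and may change from line to line.

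**Theorem 4.** *Let $r\ge3$ be an integer, let $\bar G$ be any hypergraph, and let $m=1+k+|\bar E|$. Then*
$$\varepsilon_r(\bar G)\ge c_r\Big(\frac k{\ln m}\Big)^{(r-2)/2}-\frac12 .$$

*Proof.* Let $d=r-2$. The distributions consistent with the uniform distribution form a polytope defined by nonnegativity and $m$ equations. Its vertices therefore have supports of size at most $m$. Write the uniform distribution as a convex combination $\sum_j\omega_j\mu_j$ of vertices, and set $P_j=\{p:\mu_j(p)\ge1/(2m)\}$. Then
$$\mu_j(P_j)\ge\tfrac12,\qquad\sum_{j:\,p\in P_j}\omega_j\le2m\,2^{-k}\quad\text{for all }p\in Q. \tag{9}$$

Let $n>m$ be a power of two. For each $j$, take distinct rows $b_p$, $p\in P_j$, of the Sylvester–Hadamard matrix of order $n$, none equal to $\mathbf 1$. The $j$th piece has its own variables $w,w'\in\{-1,1\}^n$ and the objective
$$f_j=\frac{\omega_j}{n^2}\sum_{p\in P_j}\langle p,x\rangle^d\,\langle b_p,w\rangle\langle b_p,w'\rangle .$$
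This polynomial has degree at most $r$ and vanishes at $w=w'=\mathbf 1$, so Lemma 1 applies to $f=\sum_jf_j$.

By the Bessel and Cauchy–Schwarz inequalities, $\sum_p|\langle b_p,w\rangle\langle b_p,w'\rangle|\le n^2$. The choices $w=b_p$, $w'=\pm b_p$ then show that, for fixed $x$, the extreme values of $f_j$ are $\pm F_j(x)$, where
$$F_j(x)=\omega_j\max_{p\in P_j}|\langle p,x\rangle|^d .$$
Thus $f_{\min}=-f_{\max}$. Since $F_j=\omega_jk^d$ on $P_j$, (9) gives $f_R\ge k^d/2$.

Let $q$ be the least even integer with $q\ge\max\{d,\ln(2m)\}$. The $q$th moment of a sum of $k$ independent uniform signs is at most $(qk)^{q/2}$. By Jensen's inequality and (9), every $x\in Q$ satisfies
$$\sum_jF_j(x)\le\Big(\sum_j\omega_j\sum_{p\in P_j}\langle p,x\rangle^q\Big)^{d/q}\le(2m)^{d/q}(qk)^{d/2}\le C_r(k\ln m)^{d/2}.$$
This bounds $f_{\max}$, and the error equals $f_R/(2f_{\max})-\frac12$. □

The proof uses only that $L$ has dimension $m$ and contains the constants. The bound therefore remains valid if the pieces are required to agree on $m-1$ arbitrary functions of the shared variables, chosen independently of the pieces.

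For the upper bound we combine Lemma 2 with a smoothing kernel. Squares of combinations of Krawtchouk polynomials are a standard choice of kernel (see, e.g., [16]). We prove the estimate that we need.

**Lemma 3.** *Let $r\ge3$ and $2r\le t\le k$. There is a polynomial $\Psi\ge0$ of degree at most $t-2$ such that $2^{-k}\Psi$ is a distribution on $Q$ with the following property. For $|I|=d\le r-2$, the expectation of $\chi_I$ is a number $\lambda_d\ge c_r(t/k)^{d/2}$ that depends only on $d$.*

*Proof.* Let $s=\lfloor t/2\rfloor$, and let $\Psi=P^2$, where
$$P=s^{-1/2}\sum_{|A|<s}\binom k{|A|}^{-1/2}\chi_A .$$
The function $\Psi$ is symmetric, and its mean is one by Parseval's identity. The expectation of $\chi_I$ is $\sum_A\hat P(A)\hat P(A\triangle I)$, where $\hat P(A)\ge0$ is the coefficient of $\chi_A$ in $P$. Keeping only the sets $A$ disjoint from $I$, we obtain
$$\lambda_d\ge\frac1s\sum_{l=0}^{s-1-d}\frac{\binom{k-d}l}{\sqrt{\binom kl\binom k{l+d}}}
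=\frac1s\sum_{l=0}^{s-1-d}\prod_{i=0}^{d-1}\frac{\sqrt{(k-l-i)(l+d-i)}}{k-i}
\ge\frac1s\sum_{l=0}^{s-1-d}\Big(\frac{l+1}{2k}\Big)^{d/2}.$$
The last step uses $l+i<k/2$. The claim follows because $s-d\ge2s/r$ and $s\ge t/3$. □

**Theorem 5.** *Let $r\ge3$ and $2r\le t\le k$. If every subset of $\bar V$ of cardinality between $2$ and $t$ is an edge of $\bar G$, then $\varepsilon_r(\bar G)\le C_r(k/t)^{(r-2)/2}$.*

*Proof.* Normalize $f$ so that $f_{\min}=0$ and $f_{\max}=1$. The space $L$ contains every polynomial in $x$ of degree at most $t$. Hence we can write $f=g+\sum_jf_j$, where $g\in L$, each $f_j$ is multilinear of degree at most $r$ in the sign variables, and every monomial of $f_j$ meets $W_j$. Then $g$ is the average of $f$ over $w$, so $0\le g\le1$ and $|\sum_jf_j|\le1$. By multilinearity, the last bound extends to $x\in[-1,1]^{\bar V}$.

For $0\le d\le r-1$, let $f_{j,d}$ be the part of $f_j$ of degree $d$ in $x$, and let $F_{j,d}=\max_{w^j}f_{j,d}$. A univariate polynomial of degree less than $r$ that is bounded by one on $[-1,1]$ has coefficients bounded by $C_r$. Applying this to $s\mapsto\sum_jf_j(sx,w^j)$ gives
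$$\Big|\sum_jf_{j,d}(x,w^j)\Big|\le C_r\qquad\text{for all }x\in[-1,1]^{\bar V}\text{ and all }w. \tag{10}$$
Fix a consistent family $(\mu_j)$. Since $F_j\le\sum_dF_{j,d}$ and $g\le f_{\max}$, it suffices to bound $\sum_j\mathbb E_{\mu_j}F_{j,d}$ for each $d$.

Draw $x$ from $\mu_j$, draw $\xi$ independently from the distribution in Lemma 3, and set $x'=x\circ\xi$. For $p\in Q$ and any polynomial $\phi$ of degree at most two,
$$\mathbb E\big[\phi(x)\,\delta_p(x')\big]=2^{-k}\,\mathbb E_{\mu_j}\big[\phi(x)\Psi(x\circ p)\big].$$
The polynomial on the right has degree at most $t$, so this number does not depend on $j$. Consequently, neither the distribution of $x'$ nor the matrices $M(p)=\mathbb E[xx^\top\mid x'=p]$ depend on $j$. There are two cases.

(i) $d\le r-2$. For each fixed $w^j$, we have $\mathbb E[f_{j,d}(x',w^j)\mid x]=\lambda_df_{j,d}(x,w^j)$. Hence $\mathbb E[F_{j,d}(x')\mid x]\ge\lambda_dF_{j,d}(x)$. By (10),
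$$\lambda_d\sum_j\mathbb E_{\mu_j}F_{j,d}\le\mathbb E\sum_jF_{j,d}(x')\le C_r .$$

(ii) $d=r-1$. Here $f_{j,d}=\sum_{u\in W_j}w_u\varphi_u(x)$, where each $\varphi_u$ is multilinear and homogeneous of degree $r-1$. Thus $F_{j,d}=\sum_{u\in W_j}|\varphi_u|$. Euler's identity gives
$$\mathbb E\big[\langle\nabla\varphi_u(x'),x\rangle\mid x\big]=(r-1)\lambda_{r-2}\,\varphi_u(x).$$
We take absolute values and expectations, and then apply the Cauchy–Schwarz inequality conditionally on $x'$. Summing over all pieces yields
$$(r-1)\lambda_{r-2}\sum_j\mathbb E_{\mu_j}F_{j,d}\le\mathbb E\sum_u\sqrt{\nabla\varphi_u(x')^\top M(x')\,\nabla\varphi_u(x')}. \tag{11}$$
For $p,y\in Q$ and any signs $w$, the polynomial $s\mapsto\sum_uw_u\varphi_u((p+sy)/2)$ is bounded by $C_r$ on $[-1,1]$, by (10). Its linear coefficient is $2^{1-r}\sum_uw_u\langle\nabla\varphi_u(p),y\rangle$. It follows that $\sum_u|\langle\nabla\varphi_u(p),y\rangle|\le C_r$. Since $M(p)\succeq0$ has unit diagonal, Lemma 2 bounds the right-hand side of (11) by $C_r$.

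In both cases, Lemma 3 gives $\sum_j\mathbb E_{\mu_j}F_{j,d}\le C_r(k/t)^{(r-2)/2}$. □

Since $\sum_{i\le t}\binom ki\le(ek/t)^t$, Theorems 4 and 5 imply the following.

**Corollary 3.** *Let $r\ge3$ and $2r\le t\le k$, and let $\bar E$ consist of all subsets of $\bar V$ of cardinality between $2$ and $t$. Then*
$$c_r\Big(\frac k{t\ln(ek/t)}\Big)^{(r-2)/2}\le1+\varepsilon_r(\bar G)\le C_r\Big(\frac kt\Big)^{(r-2)/2}.$$
*In particular, for fixed $r$, the error stays bounded as $k\to\infty$ if and only if $t=\Omega(k)$.*

## 4 Approximate decomposability into unions of pieces

Instead of adding edges to $\bar G$, one can convexify several pieces together. Let $R_h$ consist of the points whose restriction to every union of at most $h$ pieces lies in the Multilinear polytope of that union. Define $\varepsilon_r^h(\bar G)$ as before, with $R_h$ in place of $R$.

Theorem 4 of [5] states that $\varepsilon_\infty^h(\bar G)=0$ for $h=2^{\kappa(\bar G)}$. Helly's theorem lowers this threshold to $\kappa(\bar G)+1$. Zambrini Cruzeiro and Gisin [18] use it in this way for Bell polytopes. For binary outcomes, their setting is that of an edgeless $\bar G$ and rank-two pieces with one new node each. A variant of the same argument bounds the error for all smaller $h$.

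**Theorem 6.** *Let $\bar G$ be a hypergraph, let $\kappa=\kappa(\bar G)$, and let $1\le h\le\kappa+1$. Then $1+\varepsilon^h_\infty(\bar G)\le(\kappa+1)/h$. If $\bar G$ has no edges, then $1+\varepsilon^h_\infty(\bar G)\ge(\kappa+1)/(2h)$.*

*Proof.* Let $z\in R_h$. The distributions on $Q$ that represent $z|_{\bar G}$ form a polytope $D$ of dimension at most $\kappa$. Let $D_j\subseteq D$ be the convex set of $x$-marginals of the distributions that represent $z|_{G_j}$. Any $h$ or fewer of the sets $D_j$ have a common point. Set $\lambda=h/(\kappa+1)$, and define the convex sets
$$D'_j=\{\mu\in D:\ \mu\ge\lambda\mu_j\text{ for some }\mu_j\in D_j\}\supseteq D_j .$$
Let $I\subseteq J$ with $h\le|I|\le\kappa+1$. For each $h$-subset of $I$, choose a common point of the corresponding sets $D_j$, and average these points. Each $j\in I$ lies in a fraction $h/|I|\ge\lambda$ of the subsets, so the average lies in $D'_j$ for all $j\in I$.

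By Helly's theorem, some $\mu$ lies in every $D'_j$. With the normalization (8), the value of $f$ at $z$ is then at most $\lambda^{-1}\mathbb E_\mu(g+\sum_jF_j)\le\lambda^{-1}$.

Now let $\bar G$ be edgeless, and take the objective $\sum_p\delta_p(x)(1-w_p)/2$ from the proof of Theorem 3. Given a set $I$ of at most $h$ pieces, define a distribution as follows. For each $p\in I$, with probability $1/(2h)$ set $x=p$, $w_p=-1$ and all other new variables to $1$. For each $p\in I$, with probability $1/(2h)$ set $x=-p$ and $w=\mathbf 1$. With the remaining probability, take $x$ uniform and $w=\mathbf 1$.

Every $x_i$ has mean zero, and the other coordinates of a piece $p\in I$ do not depend on $I$. These distributions therefore define a point of $R_h$. Its value is $2^k/(2h)\ge(\kappa+1)/(2h)$. □

For a graph, $\kappa(\bar G)$ is exponential in $k$. Nevertheless, in rank two, unions of $O(k)$ pieces achieve any fixed accuracy.

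**Theorem 7.** *For every graph $\bar G$ and every $h\ge1$, we have $\varepsilon_2^h(\bar G)\le2.3\sqrt{k/h}$. If $\bar G$ has no edges, then $\varepsilon_2^h(\bar G)\ge\frac1\pi\sqrt{k/h}-\frac12$.*

*Proof.* Write $f$ as in (2), with $f_j=p_j+\sum_{u\in W_j}w_u\langle a_u,x\rangle$, and set $\alpha=\sum_u\|a_u\|$. Lemma 2 with $M=I$ and (3) give $\alpha\le\frac K2(f_{\max}-f_{\min})$. Since $\sqrt{2\pi}K/2<2.3$, it suffices to prove that every $z\in R_h$ satisfies
$$f(z)\le f_{\max}+\sqrt{2\pi}\,\alpha\sqrt{k/h}. \tag{12}$$

If all the vectors $a_u$ of a piece vanish, replace $f_j$ by its maximum and absorb this constant in $g$. This preserves $f_{\max}$ and $\alpha$ and does not decrease $f(z)$. It also settles the case $\alpha=0$. From now on, we consider only the remaining pieces and the nodes $u$ with $a_u\ne0$.

Put $\omega_u=\|a_u\|/\alpha$, $\Omega_j=\sum_{u\in W_j}\omega_u$ and $H_j=F_j/\Omega_j$. Draw $j_1,\dots,j_h$ independently with probabilities $\Omega_j$. The objective $g+\frac1h\sum_lf_{j_l}/\Omega_{j_l}$ has expectation $f$ and involves at most $h$ pieces. Its value at $z$ is therefore at most its maximum over $\mathcal S_G$. This fact and Gaussian symmetrization (see [17]) give
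$$f(z)\le\mathbb E\max_x\Big(g+\frac1h\sum_lH_{j_l}\Big)(x)\le f_{\max}+\frac{\sqrt{2\pi}}h\,\mathbb E\max_x\sum_l\gamma_lH_{j_l}(x), \tag{13}$$
where the $\gamma_l$ are independent standard Gaussians.

We have $|F_j(x)-F_j(y)|\le\sum_{u\in W_j}|\langle a_u,x-y\rangle|$. By the Cauchy–Schwarz inequality,
$$\big(H_j(x)-H_j(y)\big)^2\le\sum_{u\in W_j}\frac{\langle a_u,x-y\rangle^2}{\omega_u\Omega_j}.$$
Thus, for fixed $j_1,\dots,j_h$, the increments of the Gaussian process in (13) have variance at most that of the increments of $x\mapsto\langle Y,x\rangle$, where
$$Y=\sum_l\sum_{u\in W_{j_l}}\frac{\gamma_{l,u}\,a_u}{\sqrt{\omega_u\Omega_{j_l}}}$$
and the $\gamma_{l,u}$ are independent standard Gaussians. By the Sudakov–Fernique inequality [17], the expected maxima of the two processes are ordered in the same way. Finally, averaging also over $j_1,\dots,j_h$, we have $\mathbb E\|Y\|^2=h\sum_u\|a_u\|^2/\omega_u=h\alpha^2$. Hence $\mathbb E\max_x\langle Y,x\rangle\le\alpha\sqrt{kh}$, and (12) follows.

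For the lower bound we may assume $h\le k$. Take the objective (6) with $a=\mathbf 1$, so that $f_{\max}=-f_{\min}\le n\sqrt k$. For a set $I$ of $h$ pieces, let $w_j=\operatorname{sgn}\gamma_j$ for $j\in I$, and let $x_i=\operatorname{sgn}\sum_{j\in I}\sigma^j_i\gamma_j$. All these variables have mean zero. By (5), $\mathbb E\,w_jx_i=\frac2\pi\sigma^j_i\arcsin(1/\sqrt h)$, which does not depend on $I$. Since $\bar G$ has no edges, we obtain a point of $R_h$ of value at least $2nk/(\pi\sqrt h)$. □

We leave two questions open. The first is whether the logarithmic gap in Corollary 3 can be closed. The second is how the error accumulates when the pieces are themselves decomposed along further intersections that are not complete, since our results concern one common intersection.
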